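# Refining Coupled Usage Processes: Two Sharp Regularity Thresholds for Composed Optimal Transport on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Usage–Sense Processes (CUSP) relate distant periods by composing optimal transport plans between adjacent ones. The result has the correct marginals, but it depends on the time grid. We determine how much regularity prevents this dependence from becoming arbitrary as the grid is refined. We study one usage component on the flat torus of dimension $d\ge2$, with quadratic cost. The densities are bounded below, bounded in $C^s$, and $\alpha$-Hölder in time for the Wasserstein distance $W_2$, with $0<\alpha\le1$. Two thresholds appear, both independent of $d$:
$$\alpha_*=\frac{s+1}{2s+1},\qquad \alpha^*=\frac{s+1}{2s}.$$
Above $\alpha_*$, composed transport stays close to direct transport over short spans, uniformly over all grids. Below $\alpha_*$, a single almost constant history has every coupling of its endpoints as a limit point under dyadic refinement. Above $\alpha^*$, the compositions converge to a deterministic flow. Below $\alpha^*$, the reported change can oscillate forever, and every limit point can fail to be Markov. For $s<1$ this happens even for Lipschitz histories. The two critical exponents themselves are left open.

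## 1 Introduction

A diachronic corpus supplies a distribution of usages for each period and no correspondence between periods. Ezoe and Hisano [1] build one by coupling adjacent periods optimally and composing the plans. They prove that the resulting process preserves every marginal, decompose its displacement exactly, and recover it at the parametric rate for Gaussian mixtures on a fixed set of periods. The periods, however, are chosen by the analyst. Two further guarantees would be natural. A word whose distribution barely moves should show little change on every grid, and the correspondence should stabilize when the grid is refined.

Earlier work covers parts of this question. For absolutely continuous curves in Wasserstein space, composed optimal plans have subsequential limits of minimal action [2]. Curves with spatially Lipschitz velocity have a classical flow, to which the optimal maps are tangent [3]. On the line, Boubel and Juillet obtain a canonical Markov limit of composed quantile couplings [4]. Abedi treats curves of fractional regularity under a compatibility hypothesis, which requires joint couplings that are optimal for every pair of times, and gives counterexamples without it [5]. Abdelgalil and Georgiou show that finite compositions of optimal maps on a closed manifold approximate, and in fact equal, any diffeomorphism isotopic to the identity [6, 7]. To our knowledge, no earlier result identifies the trade-off between spatial and temporal regularity that governs either guarantee.

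**We show that the two guarantees have different sharp thresholds (Table 1).** There are three contributions. (i) We bound the failure of optimal maps to compose, and factor the map of an arbitrary grid into these defects. The size of a defect determines $\alpha_*$, and the size of its derivative determines $\alpha^*$. Neither compatibility nor a velocity field is assumed. (ii) Below $\alpha_*$, we show that marginal preservation [1, Proposition 2.2] is the only constraint that survives refinement. (iii) Below $\alpha^*$, we construct a history whose reported change depends on the parity of the number of scales that the grid resolves.

| Range of $\alpha\in(0,1]$ | Small histories report small change on every grid | Compositions converge |
|---|---|---|
| $\alpha<\alpha_*$ | can fail (Theorem 4.1) | can fail |
| $\alpha_*<\alpha<\alpha^*$ | holds (Theorem 3.2) | can fail (Theorem 4.2) |
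| $\alpha>\alpha^*$ | holds | holds (Theorem 3.3) |

*Table 1: The three regimes for positive $C^s$ densities on $\mathbb T^d$, $d\ge2$.*

Several ideas in the proofs come from elsewhere. Summing defects over a subdivision is Young's argument [8]. The convergence proof uses the logarithmic functional of Crippa and De Lellis [9]. The counterexamples create drift from the bracket of two gradient fields, as in [6], but with explicit control of amplitude, frequency and duration. Hiding information at small scales goes back to Depauw [10], and De Lellis and Giri use such a cascade to show that smoothing does not select a solution of the transport equation [11].

## 2 Coupled processes on a time grid

### 2.1 Usage distributions in continuous time

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$, with distance $\operatorname{dist}$ and uniform measure $\lambda$. We identify densities with measures. For $s>0$, let $\mathcal D(s,M)$ be the set of probability densities with $\rho\ge1/M$ and $\|\rho\|_{C^s}\le M$.

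**Definition 2.1 (Histories).** Let $0<\alpha\le1$ and $0\le L\le M$. An *$(\alpha,s)$-history* with constants $M,L$ is a family $(\rho_t)_{t\in[0,1]}$ in $\mathcal D(s,M)$ such that
$$W_2(\rho_t,\rho_u)\le L|t-u|^\alpha .$$
For $0<\eta\le\frac12$, it is *$\eta$-quiet* if one can take $L=\eta$, if $\sup_t\|\rho_t-1\|_{C^s}\le\eta$, and if $\rho_0=\rho_1=1$.

### 2.2 Markov composition

The optimal plan from $\rho_t$ to $\rho_u$ is unique and is induced by a diffeomorphism $T_{t,u}$. For a grid $P=\{t=t_0<\dots<t_k=u\}$ with mesh $|P|$, Markov composition gives
$$X^P_t\sim\rho_t,\qquad X^P_{t_{j+1}}=T_{t_j,t_{j+1}}(X^P_{t_j}).$$
Define the composed map and the trace distance by
$$\Phi^P=T_{t_{k-1},t_k}\circ\dots\circ T_{t_0,t_1},\qquad d_P(t,u)^2=\mathbb E\operatorname{dist}(X_t^P,X_u^P)^2 .$$
For the grid $2^{-m}\mathbb Z\cap[0,1]$ we write $X^{(m)}$ and $d_m$.

This is the construction of [1, Section 2] with one nonparametric component per period, and with the torus in place of $\mathbb R^d$ to avoid boundary and tail effects. The uniqueness assumption of [1] holds on every grid. All statements concern population distributions, so the failures below are unrelated to ties or sampling error.

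## 3 Stability under refinement

### 3.1 The defect of three periods

For densities $\rho_0,\rho_1,\rho_2$ with optimal maps $T_{ij}$, define the *defect*
$$D=T_{02}^{-1}\circ T_{12}\circ T_{01}.$$
It preserves $\rho_0$ and records the effect of inserting the middle period.

**Proposition 3.1 (Defect estimates).** Let $\rho_0,\rho_1,\rho_2\in\mathcal D(s,M)$ have pairwise $W_2$ distances at most $w\le M$.

(a) If $0<q<1/\alpha_*$, then $\|D-\mathrm{id}\|_{L^p}\le Cw^q$.

(b) If $s>1$ and $0<q<1/\alpha^*$, then $\|D-\mathrm{id}\|_{W^{1,p}}\le Cw^q$.

In each case $p>1$ and $C$ depend only on $d,s,M,q$.

Halving a grid of mesh $h$ creates $1/h$ defects, each of size $O(h^{\alpha q})$. These are summable over successive halvings when $\alpha q>1$, which explains both thresholds.

### 3.2 Control of long span correspondence

**Theorem 3.2 (Uniform control).** Let $\alpha>\alpha_*$ and $1/\alpha<q<1/\alpha_*$. For every $(\alpha,s)$-history and every grid $P$ of $[t,u]$,
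$$\int\operatorname{dist}(\Phi^P,T_{t,u})\,d\rho_t\le C\big(L|u-t|^\alpha\big)^q .$$
Consequently,
$$0\le d_P(t,u)^2-W_2(\rho_t,\rho_u)^2\le C\big(L|u-t|^\alpha\big)^q .$$
The constant depends only on $d,s,M,\alpha,q$.

In particular, an $\eta$-quiet history has $d_P(0,1)^2\le C\eta^q$ on every grid, although its Wasserstein length may be infinite.

### 3.3 Convergence

**Theorem 3.3 (Convergence to a flow).** Let $\alpha^*<\alpha\le1$, so that $s>1$. For every $(\alpha,s)$-history there are maps $\Phi_{t,u}$, $t<u$, pushing $\rho_t$ to $\rho_u$, such that every grid $P$ of $[t,u]$ satisfies
$$\int\operatorname{dist}(\Phi^P,\Phi_{t,u})\,d\rho_t\le\frac{C}{\log(2/|P|)} .$$
The constant depends only on $d,s,M,\alpha$. Moreover, $\Phi_{u,u'}\circ\Phi_{t,u}=\Phi_{t,u'}$ almost everywhere for $t<u<u'$.

In this regime the limiting correspondence and its trace distance depend on the history alone.

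## 4 Histories below the thresholds

### 4.1 Arbitrary correspondence

**Theorem 4.1 (Every coupling is a limit point).** Let $s>0$, $0<\alpha<\alpha_*$ and $0<\eta\le\frac12$. Fix dyadic times $0=t_0<\dots<t_k=1$. There is an $\eta$-quiet $(\alpha,s)$-history with $\rho_{t_j}=1$ for all $j$, such that every coupling of $k+1$ copies of $\lambda$ is a subsequential weak limit of
$$\mathcal L\big(X^{(m)}_{t_0},\dots,X^{(m)}_{t_k}\big),\qquad m\to\infty .$$

For this history the endpoint distributions agree, yet $d_m(0,1)^2$ accumulates at every number between zero and the squared diameter $d/4$.

### 4.2 Oscillation and loss of the Markov property

**Theorem 4.2 (Failure of convergence).** Let $s>0$, $0<\alpha\le1$, $\alpha<\alpha^*$ and $0<\eta\le\frac12$. There are an $\eta$-quiet $(\alpha,s)$-history and a number $\Delta>0$ such that
$$\liminf_{m\to\infty}d_m(0,1)\le\frac{\Delta}{10},\qquad \limsup_{m\to\infty}d_m(0,1)\ge\frac{9\Delta}{10}.$$
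Moreover, in no subsequential weak limit of $(X_0^{(m)},X_{1/2}^{(m)},X_1^{(m)})$ are the first and last variables conditionally independent given the middle one.

**Remark.** For $s<1$ we may take $\alpha=1$. The history is then Lipschitz in $W_2$, so the passage to a subsequence in the compactness argument of [2] is necessary, even for Hölder densities close to uniform. As $s\to\infty$, both thresholds tend to Young's exponent $1/2$.

## 5 Conclusion

For positive $C^s$ densities on the torus, composed optimal transport reports controlled change above $(s+1)/(2s+1)$ and becomes independent of the grid above $(s+1)/(2s)$. Neither threshold can be lowered. Between them, the reported change is bounded but can still depend on the chosen resolution. We have not treated the critical exponents, domains with boundary, or mixtures with changing prevalences.

## A Appendix guide and notation

Appendix B proves the defect estimates, and Appendix C derives the two positive theorems. Appendix D builds short histories that carry out a prescribed shear. Appendices E and F assemble them into the two counterexamples.

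Maps of the torus are represented by lifts of the form identity plus a periodic function. Differences of maps refer to these lifts, and juxtaposition denotes composition. The norm $\|\cdot\|_p$ is that of $L^p(\lambda)$. We use four standard facts.

**(F1) Periodic optimal maps [12–14].** Let $\rho,\sigma\in\mathcal D(s,M)$ with $s\notin\mathbb N$. The optimal plan is unique and is induced by a diffeomorphism $T=\mathrm{id}+v$. Here $v=\nabla\varphi$, where $\varphi$ is periodic and $|x|^2/2+\varphi$ is convex. Moreover,
$$\int|v|^2d\rho=W_2(\rho,\sigma)^2,\qquad \|v\|_{C^{1+s}}\le C(d,s,M),$$
and $T^{-1}$ is the optimal map from $\sigma$ to $\rho$. Conversely, every map of this gradient form is optimal from a density to its image.

**(F2) Calderón–Zygmund estimates [15, Chapter 7].** Let $1<p<\infty$, and let $h$ and $U$ be a periodic $C^1$ function and vector field. If $\rho\in\mathcal D(s,M)$ and $\operatorname{div}(\rho\nabla h)=\operatorname{div}F$, then $\|\nabla h\|_p\le C(d,s,M,p)\|F\|_p$. Also,
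$$\|\nabla U\|_p\le C(d,p)\big(\|\operatorname{div}U\|_p+\|\nabla U-\nabla U^\top\|_p\big).$$

**(F3) Maximal function estimate (see [9]).** For a periodic $C^1$ field $e$ and $p>1$, there is $g\ge0$ with $\|g\|_p\le C(d,p)\|\nabla e\|_p$ and
$$|e(x)-e(y)|\le\operatorname{dist}(x,y)\,\big(g(x)+g(y)\big).$$

**(F4) Continuity of composition.** Suppose that $F_n\to F$ in $\rho$-measure, that each $F_n$ pushes $\rho$ to $\sigma$, and that $G_n\to G$ in $\sigma$-measure. Then $G_nF_n\to GF$ in $\rho$-measure. This follows from Lusin's theorem.

The conditions on $s$ in Section 3 are strict inequalities. In Appendices B and C we may therefore lower $s$ slightly and assume $s\notin\mathbb N$.

## B Proofs of the defect estimates

Fix $0<b<s/(s+1)$. Constants in this appendix depend only on $d,s,M,b,p$.

**Lemma B.1 (One transport step).** There is $\varepsilon>0$ with the following property. Let $\rho,\sigma\in\mathcal D(s,M)$ satisfy $W_2(\rho,\sigma)\le w\le M$, and let $\mathrm{id}+v$ be the optimal map. Then
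$$\|v\|_2\le Cw,\qquad \|\nabla v\|_2+\|\rho-\sigma\|_2\le Cw^b,\qquad \|v\|_{C^1}\le Cw^\varepsilon. \tag{1}$$
If $s>1$, then also $\|v\|_{C^2}\le Cw^\varepsilon$. Moreover,
$$\sigma-\rho=-\operatorname{div}(\rho v+R),\qquad \|R\|_1\le Cw^{1+b},\qquad\|R\|_\infty\le C. \tag{2}$$

*Proof.* The first bound follows from $\rho\ge1/M$. Write $b=s'/(1+s')$ with $s'<s$. By (F1), $v$ is bounded in $H^{1+s'}$, and interpolation with $L^2$ gives $\|\nabla v\|_2\le Cw^b$.

For an integer $k<1+s$, mollification at scale $\delta\le1$ gives
$$\|v\|_{C^k}\le C\big(\delta^{-k-d/2}w+\delta^{\min(1,1+s-k)}\big).$$
Taking $\delta$ to be a small power of $w/M$ proves the $C^1$ and $C^2$ bounds.

Both densities are $b$-Hölder. The Jacobian equation $\rho=\sigma(\mathrm{id}+v)\det(I+\nabla v)$ therefore gives $|\rho-\sigma|\le C(|\nabla v|+|v|^b)$. This completes (1).

For $\tau\in[0,1]$ put $T_\tau=\mathrm{id}+\tau v$. Applying (F1) in both directions shows that the symmetric matrix $\nabla T_\tau$ has eigenvalues in $[1/C,C]$. By Cauchy–Schwarz and a change of variables, every periodic $C^1$ field $z$ then satisfies
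$$\|z\circ T_\tau-z\|_1\le\int_0^\tau\big\|(\nabla z\circ T_{\tau'})\,v\big\|_1\,d\tau'\le Cw\|\nabla z\|_2. \tag{3}$$

Define $j_\tau$ by $j_\tau\circ T_\tau=\rho v/\det\nabla T_\tau$. For a smooth test function $h$,
$$\int h\,(\sigma-\rho)=\int_0^1\!\!\int\nabla h(T_\tau)\cdot v\,\rho\;d\tau=\int_0^1\!\!\int\nabla h\cdot j_\tau\;d\tau .$$
Thus the identity in (2) holds with the bounded field $R=\int_0^1(j_\tau-\rho v)\,d\tau$. Finally,
$$|(j_\tau-\rho v)\circ T_\tau|\le C\big(|v||\nabla v|+|v|^{1+b}+|v\circ T_\tau-v|\big).$$
By (1) and (3), each term has $L^1$ norm at most $Cw^{1+b}$. ∎

*Proof of Proposition 3.1.* Write $T_{ij}=\mathrm{id}+v_{ij}$, and set
$$V=v_{01}+v_{12}-v_{02},\qquad U=T_{12}T_{01}-T_{02}=V+(v_{12}\circ T_{01}-v_{12}).$$
We repeatedly use that a function bounded by $C$ satisfies $\|f\|_p\le C\|f\|_1^{1/p}$.

**Size of the defect.** Combining the three identities (2) gives
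$$\operatorname{div}(\rho_0V)=-\operatorname{div}\big(R_{01}+R_{12}-R_{02}+(\rho_1-\rho_0)v_{12}\big).$$
The field on the right is bounded and has $L^1$ norm at most $Cw^{1+b}$. Since $V$ is a periodic gradient, (F2) gives $\|V\|_p\le Cw^{(1+b)/p}$. Together with (3), this yields
$$\|U\|_p\le Cw^{(1+b)/p}. \tag{4}$$
The map $T_{02}^{-1}$ is Lipschitz, so $|D-\mathrm{id}|\le C|U|$. Part (a) follows by taking $b$ close to $s/(s+1)$ and $p$ close to one.

**Derivative of the defect.** Let $s>1$. The matrices $A=\nabla v_{12}\circ T_{01}$, $B=\nabla v_{01}$ and $\nabla T_{02}$ are symmetric, and $\nabla U=(I+A)(I+B)-\nabla T_{02}$. Hence
$$\nabla U-\nabla U^\top=AB-BA,\qquad \|\nabla U-\nabla U^\top\|_p\le Cw^{2b/p}.$$
Both $T_{02}$ and $T_{02}+U$ push $\rho_0$ to $\rho_2$. Since $\rho_2$ is Lipschitz and bounded below, their Jacobian equations give
$$|\det(\nabla T_{02}+\nabla U)-\det\nabla T_{02}|\le C|U|.$$
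Both matrices lie within $Cw^\varepsilon$ of $I$. The difference of determinants is therefore $\operatorname{div}U+O(w^\varepsilon|\nabla U|)$. By (F2), (4) and $b<1$,
$$\|\nabla U\|_p\le Cw^{2b/p}+Cw^\varepsilon\|\nabla U\|_p .$$
For small $w$ we absorb the last term and obtain $\|\nabla U\|_p\le Cw^{2b/p}$. For the remaining $w$ this bound holds because $\nabla U$ is bounded.

Differentiating $T_{02}D=T_{02}+U$ gives
$$\nabla D-I=(\nabla T_{02}\circ D)^{-1}\big(\nabla T_{02}-\nabla T_{02}\circ D+\nabla U\big).$$
Since $T_{02}$ has bounded second derivatives, $|\nabla D-I|\le C(|U|+|\nabla U|)$. Choosing $b$ and $p$ as before proves (b). ∎

## C Proofs of stability under refinement

### C.1 A subdivision tree

Given a grid $P$ of $I=[t,u]$, form a binary tree with root $I$. An interval with interior grid points is split at an interior grid point nearest to its midpoint. The leaves are the adjacent intervals of $P$.

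Every grandchild of a node $J$ that is not a leaf has length at most $|J|/2$. To see this, normalize $J=[0,1]$ and suppose by symmetry that it is split at $m\le\frac12$. Only the children of $[m,1]$ need checking. All interior grid points of $[m,1]$ are at least $\frac12$, so its split point $m'$ satisfies $1-m'\le\frac12$. If $[m,m']$ has an interior grid point $m''$, then $m'$ is at least as close as $m''$ to $(1+m)/2$. Hence $m'+m''\le1+m$, and $m'-m\le1-m''\le\frac12$.

The internal nodes of depth $k$ thus have disjoint interiors and length at most $2^{-\lfloor k/2\rfloor}|I|$. For every $\beta>0$ it follows that
$$\sum_{J\text{ internal}}|J|^{1+\beta}\le C_\beta|I|^{1+\beta},\qquad \sum_{\substack{J\text{ internal}\\ \text{on one branch}}}|J|^\beta\le C_\beta. \tag{5}$$

For a refinement $P'\supset P$, we extend the tree by attaching to each leaf its own subdivision tree for $P'$. In the extended tree, the second bound in (5) holds with $2C_\beta$.

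### C.2 Factorization into defects

Let $T_J$ be the optimal map between the endpoints of $J$. For an internal node $J$ with left and right children $J_-$ and $J_+$, define
$$D_J=T_J^{-1}T_{J_+}T_{J_-},\qquad G_{J_-}=G_J,\qquad G_{J_+}=T_{J_-}G_J,\qquad E_J=G_J^{-1}D_JG_J,$$
starting from $G_I=\mathrm{id}$. The map $G_J$ pushes $\rho_t$ to the density at the left endpoint of $J$. Hence $E_J$ preserves $\rho_t$.

**Lemma C.1 (Factorization).** The map $T_I^{-1}\Phi^P$ is the composition of the maps $E_J$ over all internal nodes, applied in the order left subtree, right subtree, node. With $q$ as in Proposition 3.1(a),
$$\|E_J-\mathrm{id}\|_1\le C(L|J|^\alpha)^q. \tag{6}$$
With $s,q,p$ as in Proposition 3.1(b),
$$\|\nabla E_J-I\|_p\le C(L|J|^\alpha)^q. \tag{7}$$
The same statements hold for $P'$ and the extended tree.

*Proof.* Let $\Phi_J$ be the composed map across $J$, and put $S_J=G_J^{-1}T_J^{-1}\Phi_JG_J$. At a leaf, $S_J=\mathrm{id}$. At an internal node, $\Phi_J=\Phi_{J_+}\Phi_{J_-}$ gives $S_J=E_JS_{J_+}S_{J_-}$. This proves the factorization.

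Each $G_J$ is a composition of maps $T_{K_-}$ for distinct ancestors $K$ of $J$. By Lemma B.1, such a map and its inverse have Lipschitz constant at most $1+C|K|^{\alpha\varepsilon}$. By (5), the maps $G_J$ are uniformly bi-Lipschitz. If $s>1$, the second derivatives of the factors and their inverses are at most $C|K|^{\alpha\varepsilon}$. The chain rule and (5) then bound $\nabla^2(G_J^{-1})$ uniformly. Therefore
$$|E_J-\mathrm{id}|\le C|D_J-\mathrm{id}|\circ G_J$$
and, if $s>1$,
$$|\nabla E_J-I|\le C\big(|D_J-\mathrm{id}|+|\nabla D_J-I|\big)\circ G_J .$$
Proposition 3.1 with $w=L|J|^\alpha$ gives (6) and (7). ∎

### C.3 Proof of Theorem 3.2

The factors $E_J$ preserve $\rho_t$. The $L^1(\rho_t)$ displacement of their composition is therefore at most the sum of their displacements. Since $T_I$ is Lipschitz and $\alpha q>1$, (5) and (6) give
$$\int\operatorname{dist}(\Phi^P,T_I)\,d\rho_t\le C\sum_J(L|J|^\alpha)^q\le C(L|I|^\alpha)^q .$$
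The second assertion follows because $\operatorname{dist}(x,\cdot)^2$ is $\sqrt d$-Lipschitz and $T_I$ is optimal. ∎

### C.4 Proof of Theorem 3.3

Fix $q\in(1/\alpha,1/\alpha^*)$. Let $P\subset P'$ and $\delta=|P|^{\alpha q-1}$. The factorization for $P'$ consists of the factors for $P$, in the same order, with further factors inserted. Applying (5) inside each leaf of $P$, and then (6), gives
$$\sum_{J\text{ inserted}}\|E_J-\mathrm{id}\|_1\le C\delta .$$

Start with $x=y\sim\rho_t$. Apply all factors for $P'$ to $y$ in order, and apply only the common factors to $x$. Both variables have law $\rho_t$ throughout. We follow
$$Z=\log\big(1+\operatorname{dist}(x,y)/\delta\big).$$

An inserted factor increases $Z$ by at most $|E_Jy-y|/\delta$. These increments have total expectation at most $C$.

For a common factor, let $g_J$ be given by (F3) for $E_J-\mathrm{id}$. Then
$$\operatorname{dist}(E_Jx,E_Jy)\le\operatorname{dist}(x,y)\big(1+g_J(x)+g_J(y)\big),$$
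so $Z$ increases by at most $g_J(x)+g_J(y)$. By (5) and (7), these increments also have total expectation at most $C$.

Thus $\mathbb EZ\le C$ at the end. By concavity, $Z\ge d^{-1/2}\operatorname{dist}(x,y)\log(1+1/\delta)$. Applying the Lipschitz map $T_I$ gives
$$\int\operatorname{dist}(\Phi^P,\Phi^{P'})\,d\rho_t\le\frac{C}{\log(2/|P|)} .$$
Any two grids have a common refinement, so the maps $\Phi^P$ are Cauchy in $L^1(\rho_t)$ as $|P|\to0$. Their limit $\Phi_{t,u}$ pushes $\rho_t$ to $\rho_u$ and satisfies the stated bound. The flow identity follows by concatenating grids and using (F4). ∎

## D Short histories that carry out a shear

Fix $\alpha,s,\eta$ and a noninteger $r>s$, and put
$$\kappa=\frac{1+r}{\alpha}-2r .$$
If $\alpha<\alpha_*$, we can choose $r$ so that $\kappa>1$. If $\alpha<\alpha^*$, we can choose it so that $\kappa>0$. From now on, constants depend only on $d,\alpha,s,r,\eta$.

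### D.1 Blocks and their visibility

Let $\theta$ be an integer power of two. A *block with step $\theta$ and map $R$* is a curve of densities on $[0,4N\theta]$, for some $N\in\mathbb N$, with three properties.

- (B1) $\|\rho_t-1\|_{C^s}\le\eta$ and $W_2(\rho_t,\rho_u)\le\frac\eta2|t-u|^\alpha$.
- (B2) $\rho_t=1$ at all multiples of $4\theta$.
- (B3) On every uniform grid of mesh $2^{-j}\theta$, $j\ge0$, the composed map is the same $\lambda$-preserving homeomorphism $R$.

**Lemma D.1 (Visibility).** Place countably many blocks in $[0,1]$ with disjoint interiors, each starting at a multiple of four times its step. Set $\rho_t=1$ elsewhere. The resulting history is $\eta$-quiet. Between two points of the grid of mesh $2^{-m}$ that are interior to no block, the composed map is the chronological composition of the maps of the intervening blocks with $\theta\ge2^{-m}$.

*Proof.* If $t$ and $u$ do not lie in one block, the density is uniform at some time between them. The Hölder bound then follows from (B1) and the triangle inequality.

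Blocks with $\theta\ge2^{-m}$ are finite in number and contribute their maps, by (B3). A block with $2\theta=2^{-m}$ contributes the identity, since by (B2) each optimal map away from $\lambda$ is followed by its inverse. At every grid point outside these blocks the density is uniform, again by (B2). ∎

### D.2 Construction of a block

A *shear* is a map $S_f(x)=x+f(y)e_i$, where $y$ lists the coordinates other than $x_i$ and $f$ is periodic. Shears preserve $\lambda$.

**Lemma D.2 (Shear block).** There are constants $\ell_0,K_0,C$ with the following property. Let $f=Ag$, where $A>0$, $g$ is smooth, and $\|\nabla^kg\|_\infty\le\Lambda^k$ for $0\le k\le\lceil r\rceil+2$. Suppose that
$$\ell\le\min(\ell_0,A,1/\Lambda),\qquad (2\pi\ell)^{-1}\in\mathbb N .$$
Let $\theta$ be the least integer power of two that is at least $(K_0\ell^{1+r})^{1/\alpha}$. Then there is a block with step $\theta$ and duration at most $CA\ell^{\kappa-1}$ whose map satisfies
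$$\|R-S_f\|_2\le CA(1+A\Lambda)(\ell^r+\ell\Lambda). \tag{8}$$

*Proof.* Put $a=\ell^r$ and $N=\lceil2A/(a^2\ell)\rceil$. Then $Na^2\ell\le3A$. Choose $c\in(0,1]$ so that $\tilde g=cg$ satisfies $\frac12Na^2\ell\,\tilde g=f$. Define
$$\varphi=a\ell^2\cos(x_i/\ell),\qquad \psi=a\ell^2\tilde g(y)\sin(x_i/\ell),\qquad F=(\mathrm{id}+\nabla\psi)(\mathrm{id}+\nabla\varphi).$$
For $k\le\lceil r\rceil+2$, the $k$th derivatives of $\varphi$ and $\psi$ are $O(a\ell^{2-k})$. For small $\ell_0$, both factors of $F$ are therefore optimal maps. Their displacements are bounded in $C^{1+r}$ and are $O(a)$ in $C^1$.

**The loop.** Follow the constant speed displacement interpolations
$$\lambda\;\to\;(\mathrm{id}+\nabla\varphi)_\#\lambda\;\to\;F_\#\lambda\;\to\;\lambda\;\to\;\lambda,$$
each for time $\theta$, and repeat this loop $N$ times. Property (B2) is immediate. The duration is $4N\theta\le CA\ell^{\kappa-1}$.

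Each leg has Wasserstein length at most $Ca\ell$. Hence
$$W_2(\rho_t,\rho_u)\le C\ell^{1+r}\min\big(1,|t-u|/\theta\big)\le CK_0^{-1}|t-u|^\alpha .$$
Let $B$ be the optimal map from $\lambda$ to $F_\#\lambda\in\mathcal D(r,C)$. By (F1) and Lemma B.1 with $r$ in place of $s$, the field $B-\mathrm{id}$ is bounded in $C^{1+r}$ and is $O(\ell^\varepsilon)$ in $C^1$. All densities on the loop are consequently bounded in $C^r$ and are within $C(a+\ell^\varepsilon)$ of $1$ in the uniform norm. Since $r>s$, interpolation gives (B1) for small $\ell_0$ and large $K_0$.

Along a displacement interpolation, the optimal maps between intermediate times compose to the optimal map of the whole leg. Thus (B3) holds with
$$R=H^N,\qquad H=B^{-1}F .$$

**Expansion of one loop.** Taylor's formula gives
$$F=\mathrm{id}+\nabla\varphi+\nabla\psi+\nabla^2\psi\,\nabla\varphi+O(a^3\ell),$$
and direct computation gives
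$$\nabla^2\psi\,\nabla\varphi=a^2\ell\,\tilde g\sin^2(x_i/\ell)\,e_i+O(a^2\ell^2\Lambda).$$
Set
$$S=S_{f/N}=\mathrm{id}+\tfrac12a^2\ell\,\tilde g\,e_i,\qquad \chi=\varphi+\psi-\tfrac14a^2\ell^2\tilde g\sin(2x_i/\ell).$$
Then $\|\nabla^2\chi\|_\infty\le Ca\le\frac12$, and $\nabla\chi\circ S-\nabla\chi=O(a^3\ell)$. Using $\sin^2z=\frac12-\frac12\cos2z$, we obtain
$$F=S+\nabla\chi\circ S+e,\qquad \|e\|_\infty\le Ca^2\ell\,(a+\ell\Lambda). \tag{9}$$

**The return map removes the gradient.** We use the standard strong convexity argument for the stability of optimal maps (compare [16]). Both $H$ and $S$ preserve $\lambda$, and $(H,F)$ is an optimal coupling of $\lambda$ and $F_\#\lambda$. Hence $\|F-H\|_2\le\|F-S\|_2$. Expanding the squares gives
$$\|H-S\|_2^2\le2\int(F-S)\cdot(H-S).$$
Since $\int\chi\circ H=\int\chi\circ S$, Taylor's formula gives
$$\int(\nabla\chi\circ S)\cdot(H-S)\le\tfrac14\|H-S\|_2^2 .$$
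Substituting (9) yields $\|H-S\|_2\le4\|e\|_2$.

**Iteration.** For $j\le N$, the shear $S^j$ has Lipschitz constant at most $1+A\Lambda$. Since $H$ preserves $\lambda$,
$$\|H^N-S^N\|_2\le\sum_{j=0}^{N-1}\|S^jH-S^jS\|_2\le4N(1+A\Lambda)\|e\|_2 .$$
Now $S^N=S_f$ and $Na^2\ell\le3A$, so (8) follows. ∎

### D.3 Permutations as products of shears

A *cube permutation* permutes the cubes of side $1/n$ in $[0,1)^d$ by translations. We extend it to $\mathbb R^d$ by acting in the same way in every unit cell. A *line shift* is a shear for which $f$ is $\pm1/n$ times the periodized indicator of one grid cube in the variables $y$.

**Lemma D.3 (Generation).** For $n\ge4$, every even cube permutation is, as a map of $\mathbb R^d$, a finite composition of line shifts.

*Proof.* Consider the positive shifts $S_1,S_2$ of two lines, in directions $e_i$ and $e_j$, that cross at the cube with index $z$. The commutator $S_2^{-1}S_1^{-1}S_2S_1$ acts on indices by
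$$z-e_i\mapsto z\mapsto z-e_j\mapsto z-e_i .$$
It acts in the same way on the periodic copies of these three cubes and fixes all other cubes. Reversing the shifts gives the other three orientations. We therefore obtain a 3-cycle on every L-shaped triple inside the unit cell. These triples cover the cell and form a connected hypergraph, so the 3-cycles generate the alternating group. ∎

## E Proof of arbitrary correspondence

Let $\mathcal S$ be the group generated by smooth shears. The next lemma is a variant of the classical approximation of couplings by cube permutations (compare [17]).

**Lemma E.1 (Density).** The laws of $(x,R_1x,\dots,R_kx)$, with $x\sim\lambda$ and $R_j\in\mathcal S$, are weakly dense in the couplings of $k+1$ copies of $\lambda$. Every $\lambda$-preserving homeomorphism is a limit in measure of elements of $\mathcal S$.

*Proof.* Let $\pi$ be a coupling, and partition the torus into cubes of side $1/n$. The array $\pi(Q_0\times\dots\times Q_k)$ lies in the rational polytope of nonnegative arrays with uniform marginals. Approximate it by a rational point of this polytope. Choose a multiple $n'\ge4$ of $n$ such that all entries are multiples of $(n')^{-d}$.

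For each $j$ and each cube $Q$, distribute the cubes of side $1/n'$ inside $Q$ among the tuples with $Q_j=Q$, according to these entries. Matching small cubes assigned to the same tuple defines cube permutations $R_1,\dots,R_k$ that realize the array. These permutations are even when viewed on cubes of side $1/(2n')$, so Lemma D.3 applies. Line shifts are limits in measure of smooth shears. By (F4), each $R_j$ is thus a limit in measure of elements of $\mathcal S$. Letting $n\to\infty$ proves the first assertion.

For the second, let $R$ be the homeomorphism. Approximate the law of $(x,Rx)$ and test against the continuous function $(x,x')\mapsto\operatorname{dist}(Rx,x')$. ∎

*Proof of Theorem 4.1.* Choose $r$ with $\kappa>1$. For a fixed smooth shear, the step, the duration and the error in Lemma D.2 all tend to zero as $\ell\to0$. By Lemma E.1 and (F4), any $\lambda$-preserving homeomorphism can therefore be approximated in measure by the composed map of finitely many blocks. These blocks can be placed in any given open time interval, with steps as small as we wish.

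Metrize weak convergence on the compact set of couplings. Let $(\pi_n)$ be a sequence of couplings in which every tail is dense. We add blocks in stages, keeping each inside one of the open intervals $(t_{j-1},t_j)$. Start with no blocks and with $m_0$ such that every $t_j$ is a multiple of $2^{-m_0}$.

At stage $n$, choose $R_1,\dots,R_k\in\mathcal S$ such that the law of $(x,R_1x,\dots,R_kx)$ is within $1/n$ of $\pi_n$. Put $R_0=\mathrm{id}$. Let $\Psi_j$ be the composed map of the finitely many blocks already in $(t_{j-1},t_j)$. After those blocks and before $t_j$, insert blocks with steps less than $2^{-m_{n-1}}$ whose composed map approximates
$$R_jR_{j-1}^{-1}\Psi_j^{-1}.$$
By (F4), we can arrange that the joint law at $t_0,\dots,t_k$ produced by all blocks so far is within $2/n$ of $\pi_n$. Finally, choose $m_n>m_{n-1}$ so that all steps used so far are at least $2^{-m_n}$.

By Lemma D.1, the completed history is $\eta$-quiet, and the grid of mesh $2^{-m_n}$ sees exactly the blocks of the first $n$ stages. Its joint law at $t_0,\dots,t_k$ is within $2/n$ of $\pi_n$. Hence every coupling is a limit point. ∎

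## F Proof of failure of convergence

We prove Theorem 4.2. Choose $r$ with $\kappa>0$, and put $\zeta=\min(r/2,\kappa/6)$. Fix an integer $K\ge1$ with $\sqrt d\,2^{-K}\le1/20$. The construction uses the scales $h_n=2^{1-n}$ for $n\ge n_0$, where $n_0$ is large. Constants do not depend on $n_0$.

**An exact cascade.** Let $\tau_n$ flip the $n$th binary digit of the first coordinate. Let $U_n$ exchange its $n$th and $(n+1)$st digits, and put $V_n=\tau_nU_n$. Since $U_n\tau_{n+1}U_n=\tau_n$, downward induction on $n$ gives
$$\Psi_{n,N}:=V_n\cdots V_NU_N\cdots U_n=\tau_n^{\,N-n+1}. \tag{10}$$
The maps $U_1$ and $V_1$ are even permutations of the cubes of side $1/4$, and $U_n,V_n$ are their copies rescaled by $h_n$. By Lemma D.3, each is a composition of a bounded number of rescaled line shifts. Each such shift permutes the dyadic cubes of side $2^{-k}$ for every $k\ge n+1$.

**Realization by blocks.** Write $h=h_n$. Mollify the profile of each rescaled line shift at scale $h^{1+\zeta}$. This changes the shift on a set of measure at most $Ch^\zeta$. Apply Lemma D.2 to the mollified shear $S_f$ with
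$$A=h/4,\qquad \Lambda=Ch^{-1-\zeta},\qquad \ell=\ell_n:=(2\pi)^{-1}2^{-\lceil(1+3\zeta)n\rceil}.$$
Its hypotheses hold when $n_0$ is large. By the choice of $\zeta$, the block has duration at most $Ch^{\kappa/2}$, and
$$\|R-S_f\|_2\le Ch^{1-\zeta}\big(h^r+h^{2\zeta}\big)\le Ch^{1+\zeta}. \tag{11}$$
All blocks at level $n$ have the same step $\theta_n$. Since $\ell_{n+1}\le\ell_n/2$, we have $\theta_{n+1}\le\theta_n/2$. Let $\tilde U_n$ and $\tilde V_n$ be the resulting compositions of block maps.

The durations are summable, and their sum tends to zero as $n_0\to\infty$. Aligning a block with a multiple of $4\theta_n$ at most doubles the time it needs. We can therefore place the blocks of $\tilde U_{n_0},\tilde U_{n_0+1},\dots$ in this order before time $\frac12$. We place those of $\dots,\tilde V_{n_0+1},\tilde V_{n_0}$ in this order after time $\frac12$.

By Lemma D.1 the history is $\eta$-quiet. For large $m$, the grid of mesh $2^{-m}$ sees exactly the levels $n_0,\dots,N$, where $N=N(m)$ tends to infinity and takes every sufficiently large value. Defining $\tilde\Psi_{n,N}$ as the product in (10) with tildes, we have
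$$X^{(m)}_{1/2}=\tilde U_N\cdots\tilde U_{n_0}X_0^{(m)},\qquad X^{(m)}_1=\tilde\Psi_{n_0,N}X_0^{(m)} .$$

**Errors add across scales.** Let $e_k(F,F')$ be the measure of the set on which $F$ and $F'$ take values in different dyadic cubes of side $2^{-k}$. Clearly $e_k\le e_{k+1}$. If $G$ permutes these cubes and $\tilde F$ preserves $\lambda$, then comparison with $G\tilde F$ gives
$$e_k(\tilde G\tilde F,GF)\le e_k(\tilde G,G)+e_k(\tilde F,F). \tag{12}$$

At level $n$, a block map and its exact line shift take values in the same cube of side $2^{-n-K}$, except on three sets:

- the set where mollification changed the shift;
- the set where $|R-S_f|>h^{1+\zeta/2}$;
- the set where the exact image is within $h^{1+\zeta/2}$ of a cube boundary.

By (11) and Chebyshev's inequality, their total measure is at most $Ch^{\zeta/2}$. Hence (12) gives
$$e_{n+K}(\tilde U_n,U_n)+e_{n+K}(\tilde V_n,V_n)\le Ch_n^{\zeta/2}. \tag{13}$$
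By (10), $\Psi_{n+1,N}$ is either the identity or $\tau_{n+1}$, so it permutes the cubes of side $2^{-n-K}$. Applying (12) twice gives
$$e_{n+K}(\tilde\Psi_{n,N},\Psi_{n,N})\le Ch_n^{\zeta/2}+e_{n+1+K}(\tilde\Psi_{n+1,N},\Psi_{n+1,N}).$$
Therefore, uniformly in $N$,
$$e_{n_0+K}(\tilde\Psi_{n_0,N},\Psi_{n_0,N})\le\omega:=C\sum_{n\ge n_0}h_n^{\zeta/2}, \tag{14}$$
and $\omega\to0$ as $n_0\to\infty$.

**Oscillation of the distance.** Put $\Delta=2^{-n_0}$. A shear at level $n$ moves points by at most $h_n/4$. Summing over the blocks and using (11), we obtain
$$|\tilde\Psi_{n_0,N}-\mathrm{id}|\le C\Delta+Y_N,\qquad \|Y_N\|_2\le C\Delta^{1+\zeta}.$$
We use this bound on the exceptional set in (14). For large $n_0$,
$$\big\|\operatorname{dist}(\tilde\Psi_{n_0,N},\Psi_{n_0,N})\big\|_2\le\frac{\Delta}{20}+C\Delta\sqrt\omega+C\Delta^{1+\zeta}\le\frac{\Delta}{10}.$$
As $N$ increases, $\Psi_{n_0,N}$ alternates between the identity and $\tau_{n_0}$. The latter moves every point by exactly $\Delta$. This proves both bounds on $d_m(0,1)$.

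**Failure of the Markov property.** Take $n_0$ large enough that also $\omega<\frac14$. Let $\xi_n\in\{\pm1\}$ encode the $n$th binary digit of the first coordinate, and write $\xi=\xi_{n_0}$. Since $\xi_{n+1}\circ U_n=\xi_n$, a union bound with (13) gives
$$\Pr\big(\xi_{N+1}(X^{(m)}_{1/2})\ne\xi(X_0^{(m)})\big)\le\omega .$$
For every continuous $g$ with $|g|\le1$, we have $\int\xi_{N+1}\,g\,d\lambda\to0$. Hence
$$\limsup_{m\to\infty}\big|\mathbb E\,\xi(X_0^{(m)})\,g(X_{1/2}^{(m)})\big|\le2\omega .$$
On the other hand, (10) and (14) give
$$\big|\mathbb E\,\xi(X_0^{(m)})\,\xi(X_1^{(m)})\big|\ge1-2\omega .$$

Let $(X_0,X_{1/2},X_1)$ be a subsequential weak limit. Its marginals are uniform and $\xi$ is continuous almost everywhere, so both inequalities pass to the limit. Taking the supremum over $g$ in the first gives
$$\mathbb E\,\big|\mathbb E[\xi(X_0)\mid X_{1/2}]\big|\le2\omega .$$
If $X_0$ and $X_1$ were conditionally independent given $X_{1/2}$, it would follow that $|\mathbb E\,\xi(X_0)\xi(X_1)|\le2\omega$. Since $2\omega<1-2\omega$, this contradicts the second inequality. ∎
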